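# SELECTING GOOD REGRESSION MODELS WITHOUT NORMAL ERRORS: THE MINIMAX REGRET AND THE VALUE OF SAMPLING THE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta and Liang (1994) obtained a regret risk of order $k^{-1}$ for selecting the good populations among $k$ when both the regression prior and the errors are normal. We determine what remains of this rate when the prior is kept but the error density is unknown. There are $m\ge2$ observations from each population and $n\le k$ from the control. The error density is a normal density times a factor that is bounded above and away from zero and has known Sobolev smoothness $s>0$. The design is bounded and nondegenerate, the other parameters lie in a compact set, and the posterior variance is at most a fixed fraction of the prior variance. For every fixed $m$, the minimax regret then has the exact order
$$k^{-2s/(2s+1)}\,(n+\sqrt k)^{-1/(2s+1)}.$$
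Without control observations this is $k^{-(4s+1)/(4s+2)}$. The first $\sqrt k$ control observations do not improve the order, and $k^{-1}$ is recovered if and only if $n$ is of order $k$. The lower bound holds arbitrarily near the normal density, with all other parameters known. For $s=0$ the minimax regret does not tend to zero.

AMS Subject Classification: Primary 62F07; Secondary 62C12, 62C20.

Key words and phrases: Control sample, empirical Bayes, good population, minimax lower bound, regression prior, unknown error density.

## 1. Introduction

Let $\pi_1,\dots,\pi_k$ be independent populations with means $\theta_1,\dots,\theta_k$, and let $\pi_0$ be a control with known mean $\theta_0$. The aim is to pick out the good populations, those with $\theta_i\ge\theta_0$. Gupta and Liang (1994) gave an empirical Bayes rule with regret $O(k^{-1})$ for a normal regression prior and normal errors of unknown variance. For normal errors, other assumptions on the means have been studied at length. See Liang (2000) and Pensky (2003) for testing, Ignatiadis and Wager (2019) and Polyanskiy and Wu (2021) for estimation, and Coey and Hung (2022) and Chen et al. (2025) for selection.

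Less is known about the regret when the error law is unknown. Li and Vuong (1998) and Delaigle, Hall and Meister (2008) use replicates, and Neumann (1997) uses a separate sample of errors, to estimate a density by deconvolution. The closest work is that of Ignatiadis et al. (2023). Their model is much more general, but for fixed $m$ their guarantee is relative to an average of Bayes rules based on $m-1$ of the $m$ replicates. Chen, Deb and Ignatiadis (2026) give regret bounds for a normal-theory procedure, with additive terms for the departure from normality. In this paper we keep the normal regression prior and compete with the Bayes rule that knows the error law and uses all $m$ replicates.

A wrong decision about $\pi_i$ costs $|\theta_i-\theta_0|$, and the loss is the average of the $k$ costs. We observe
$$Y_{ij}=\Theta_i+\sigma U_{ij}\quad(1\le i\le k,\ 1\le j\le m),\qquad Y_{0j}=\theta_0+\sigma U_{0j}\quad(1\le j\le n).\tag{1.1}$$
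Here $m\ge2$, and $\Theta_i\sim N(x_i'\beta,\tau^2)$ with known $x_i\in\mathbb R^p$. All the $\Theta_i$ and $U_{ij}$ are independent. The $U_{ij}$ have mean 0, variance 1 and density $r\varphi$, where $\varphi$ is the standard normal density. The unknowns are $\beta,\sigma,\tau$ and $r$. The model of Gupta and Liang is the case $r\equiv1$, $n=0$.

Let $Y_i=(Y_{i1},\dots,Y_{im})$ and $\psi_i=E[\Theta_i\mid Y_i]$. The Bayes rule selects $\pi_i$ when $\psi_i\ge\theta_0$. If a rule $d$ selects $\pi_i$ with probability $d_i$, a function of all the data, its regret risk is
$$D(d)=\frac1k\sum_{i=1}^kE\Big[|\psi_i-\theta_0|\,\big|d_i-I\{\psi_i\ge\theta_0\}\big|\Big].\tag{1.2}$$

Write $\|g\|_{H^s}^2=(2\pi)^{-1}\int(1+\omega^2)^s|\hat g(\omega)|^2d\omega$, where $\hat g$ is the Fourier transform. For $K>1$ put
$$\mathcal R_s(K)=\Big\{r:\ \int r\varphi=1,\quad K^{-1}\le r\le K,\quad \|r(u)/(1+u^2)\|_{H^s}\le K\Big\}.$$

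**Condition E.**

1. The sequence $x_1,x_2,\dots$ is bounded, and $k^{-1}\sum_{i\le k}x_ix_i'$ has a positive definite limit.
2. $|\beta|\le K$, $\ \sigma,\tau\in[K^{-1},K]$, and $r\in\mathcal R_s(K)$.
3. $\operatorname{Var}(\Theta_i\mid Y_i=y)\le(1-K^{-1})\tau^2$ for all $i$ and $y$.

Part (1) is the design condition of Gupta and Liang. Their separation of $x_i'\beta$ from $\theta_0$ is not needed. Any normal model satisfies (2) and (3) when $K$ is large.

We show that under Condition E, with $s>0$, $K$ large and $0\le n\le k$, the minimax regret is of order
$$\varepsilon_{k,n}=\frac1k\Big(\frac{k}{n+\sqrt k}\Big)^{1/(2s+1)}.\tag{1.3}$$
For $n=0$ the exponent $(4s+1)/(4s+2)$ is free of $m$ and exceeds $1/2$ however small $s$ is. It is the classical one-dimensional exponent for smoothness $2s+\frac12$, not $s$.

The reason is that the normal prior averages out phases. An oscillation in $r$ of high frequency and amplitude $b$ changes the law of $Y_i$, and the Bayes rule, only by order $b^2$. It changes the law of a control observation by order $b$. The related fact that convolutions are easier to estimate than their factors is known from Frees (1994) and Schick and Wefelmeyer (2004).

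We shall need a formula for $\psi_i$. Put $v^2=\sigma^2/m+\tau^2$ and $\alpha=\sigma^2/(mv^2)$. For a value $y$ of $Y_i$ with mean $\bar y$, set
$$z=(\bar y-x_i'\beta)/v,\qquad e=(y-\bar y\mathbf 1)/\sigma .$$
Let $Q$ be the standard normal law on $\mathbf 1^\perp\subset\mathbb R^m$, let $\|\cdot\|$ be the norm of $L^2(Q)$, and let $P_0=N(0,1)\times Q$. The error vector can be written as $u=e+w\mathbf 1/\sqrt m$.

If $r\equiv1$, then $(z,e)$ has law $P_0$, and the conditional density $p_\alpha(w\mid z)$ of $w$ given $(z,e)$ is that of $N(\sqrt\alpha z,1-\alpha)$. For general $r$, the density of $(z,e)$ with respect to $P_0$ is therefore
$$\rho_r(z,e)=\int\prod_{j=1}^mr(u_j)\,p_\alpha(w\mid z)\,dw=\sum_{\ell\ge0}\alpha^{\ell/2}A_\ell[r](e)H_\ell(z).\tag{1.4}$$
The second equality is Mehler's formula. The $H_\ell$ are the orthonormal Hermite polynomials, and
$$A_\ell[r](e)=\int\prod_{j=1}^mr(u_j)\,H_\ell(w)\varphi(w)\,dw .$$
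Since $\Theta_i=x_i'\beta+v(z-\sqrt\alpha w)$, differentiation of (1.4) gives, with $S_r=\partial_z\rho_r/\rho_r$,
$$\psi_i=x_i'\beta+v(1-\alpha)\{z-S_r(z,e)\},\qquad \partial_z\psi_i=v\{1-\operatorname{Var}(\Theta_i\mid Y_i=y)/\tau^2\}.\tag{1.5}$$
These formulas do not use the mean or variance of $r\varphi$. Under E(2), the functions $\rho_r$, $1/\rho_r$ and $S_r$ are uniformly bounded.

Below, $c$ and $C$ denote positive constants that do not depend on $k$, $n$ or $i$. They may depend on $m,s,K,\theta_0$ and the design.

## 2. Empirical Bayes Selection Rule

Let $s>0$ and $n\le k$. The rule uses $s$ and $K$. Its purpose is to attain (1.3), and we make no claim about its computational cost.

Fix a smooth real function $\chi$, supported in $(-1,1)$, with $\sum_{a\in\mathbb Z}\chi(u-a)^2=1$. For bounded $h$ define
$$c_{a,N}(h)=\int h(u)\sqrt{\varphi(u)}\,\chi(u-a)e^{-\mathrm iNu}du,\qquad(a,N)\in\mathbb Z^2 .$$
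List these as $c_1(h),c_2(h),\dots$ in nondecreasing order of $(1+a^2)(1+|N|)$. The number of pairs for which this quantity is at most $x$ is of order $x$, so its $j$th value is of order $j$. Put
$$|h|_*=\sup_j j^{-s}|c_j(h)|.$$
By Lemma A.2, this weak norm controls the coefficients in (1.4).

Divide $1,\dots,k$ into three consecutive blocks of nearly equal size. To decide about $\pi_i$, call the two blocks not containing $i$ the first and the second block.

**Step 1.** From the first block, estimate $\beta$ by least squares on the sample means, and $\sigma^2$ by the pooled within-sample variance. Estimate $\tau^2$ by the mean squared residual of the sample means minus $\hat\sigma^2/m$. Project the estimates onto the ranges in E(2).

These estimates determine $\hat v$, $\hat\alpha$ and coordinates $X_l=(\hat z_l,\hat e_l)$ for each population $\pi_l$. On the estimated scale, the function to be learned is
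$$\tilde r(u)=r(\hat\sigma u/\sigma)\Big/\int r(\hat\sigma x/\sigma)\varphi(x)\,dx .$$
By Lemma A.3, $\tilde r$ belongs to a fixed class $\mathcal R'=\mathcal R_s(K')$. Fix a sequence that is dense in $\mathcal R'$ for the norm of $L^2(\varphi)$. This norm dominates every $|c_j|$. Whenever we choose a member of $\mathcal R'$, we take the first suitable term of the sequence.

**Step 2.** If $n\le\sqrt k$, put $\eta=1$, $\kappa=2s+\frac12$ and $\tilde c_j=0$. If $n>\sqrt k$, put $\eta=n^{-1/2}$, $\kappa=s$ and
$$\tilde c_{a,N}=\frac1n\sum_{l=1}^n\Big\langle\frac{\chi(\hat U_l-a)}{\varphi(\hat U_l)^{1/2}}\Big\rangle_{\sqrt n}e^{-\mathrm iN\hat U_l},\qquad \hat U_l=\frac{Y_{0l}-\theta_0}{\hat\sigma}.\tag{2.1}$$
Here $\langle x\rangle_L$ is $x$ truncated to $[-L,L]$. In both cases, choose $r^{(0)}\in\mathcal R'$ for which $\sup_jj^{-s}|c_j(r^{(0)})-\tilde c_j|$ is within $\eta$ of its infimum over $\mathcal R'$.

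**Step 3.** Given $M\ge1$, let $\gamma=(\gamma_j)$ range over the finitely supported sequences in $\mathbb Z+\mathrm i\mathbb Z$. Choose $r_\gamma\in\mathcal R'$ with
$$|c_j(r_\gamma)-\tilde c_j-\eta M^{-\kappa}j^s\gamma_j|\le2\eta M^{-\kappa}j^s\quad\text{for all }j,$$
and discard $\gamma$ if there is none. In the manner of Barron and Cover (1991), give $\gamma$ the code length
$$\Lambda_\gamma=2C_1M+\sum_{j:\gamma_j\ne0}\{3\log|\gamma_j|+2\log_+(j/M)\},$$
where $C_1=\sum_{x\in(\mathbb Z+\mathrm i\mathbb Z)\setminus\{0\}}|x|^{-3}$.

**Step 4.** Fix $\bar\alpha<1$ larger than the largest $\alpha$ allowed by E(2), and put
$$M_\ell=(k\eta^2\bar\alpha^\ell)^{1/(2\kappa+1)},\qquad \ell\ge0.$$
If $M_\ell<1$, set $\hat\rho_\ell=\hat\alpha^{\ell/2}A_\ell[r^{(0)}]$. Otherwise take $M=M_\ell$ in Step 3. Apply the selection procedure of Lemma A.4 to the $X_l$ of the second block, with $V=K'^m$ and candidates $\hat\alpha^{\ell/2}A_\ell[r_\gamma](e)H_\ell(z)$. Write the selected candidate as $\hat\rho_\ell(e)H_\ell(z)$.

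Let $\hat\rho=\sum_\ell\hat\rho_\ell H_\ell$. Let $L$ bound $|S_{r'}|$ for all $r'\in\mathcal R'$ and all allowed $\alpha$. Define
$$\hat S=\Big\langle\frac{\partial_z\hat\rho}{\max(\hat\rho,K'^{-m})}\Big\rangle_L,\qquad\hat\psi_i=x_i'\hat\beta+\hat v(1-\hat\alpha)\{\hat z_i-\hat S(X_i)\}.$$
The empirical Bayes rule is $d_i^*=I\{\hat\psi_i\ge\theta_0\}$.

## 3. Asymptotic Optimality

Let $\Delta=|\hat\beta-\beta|+|\hat\sigma-\sigma|+|\hat\tau-\tau|$. We call (1.1) with parameters $(\hat\beta,\hat\sigma,\hat\tau,\tilde r)$ the working model. Denote its density (1.4) by $\tilde\rho=\sum_\ell\tilde\rho_\ell H_\ell$, and the corresponding functions in (1.5) by $\tilde S$ and $\tilde\psi_i$.

We first bound the error in each coefficient. By Lemma A.2,
$$\hat\alpha^\ell\|A_\ell[r']-A_\ell[\tilde r]\|^2\le C\bar\alpha^\ell|r'-\tilde r|_*^2,\qquad r'\in\mathcal R'.$$
Suppose $M_\ell\ge1$. Condition on the first block and the control sample. Lemma A.3(c) permits the use of Lemma A.4, which we apply with the sequence $\gamma$ supplied by Lemma A.5(b). Taking expectations gives
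$$E\|\hat\rho_\ell-\tilde\rho_\ell\|^2\le C\{\bar\alpha^\ell\eta^2M_\ell^{-2\kappa}+M_\ell/k+E\Delta^2\}\le CM_\ell/k .$$
If $M_\ell<1$, Lemma A.5(c) gives the bound $C\bar\alpha^\ell\eta^2=CM_\ell^{2\kappa+1}/k\le CM_\ell/k$.

The $M_\ell$ decrease geometrically, and $M_0/k\le C\varepsilon_{k,n}$ in both cases of Step 2. Hence
$$\sum_\ell(1+\ell)^4E\|\hat\rho_\ell-\tilde\rho_\ell\|^2\le C\varepsilon_{k,n}.\tag{3.1}$$

For fixed $T$ and a function $B(z,e)=\sum_\ell B_\ell(e)H_\ell(z)$, write
$$[B](e)=\sup_{|z|\le T}\big(|B|+|\partial_zB|+|\partial_z^2B|\big).$$
We have $H_\ell'=\sqrt\ell H_{\ell-1}$ and Cramér's bound $|H_\ell(z)|\le Ce^{z^2/4}$. The Cauchy–Schwarz inequality and orthogonality therefore give
$$\|[B]\|^2+\int\{B^2+(\partial_zB)^2\}\,dP_0\le C\sum_\ell(1+\ell)^4\|B_\ell\|^2.\tag{3.2}$$

Take $B=\hat\rho-\tilde\rho$. The definition of $\hat S$ implies $|\hat S-\tilde S|\le C\min(1,|B|+|\partial_zB|)$. By Lemma A.3(d),
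$$|\hat\psi_i-\psi_i|\le C\min\{1,|B(X_i)|+|\partial_zB(X_i)|\}+C\Delta(1+|\bar Y_i|).\tag{3.3}$$
The first term is bounded. By (A.1) and Lemma A.3(c), its mean square is at most twice its mean square under the working model, plus $C\Delta^2$. Since $\tilde\rho\le C$, relations (3.1)–(3.3) yield
$$E(\hat\psi_i-\psi_i)^2\le C\varepsilon_{k,n}.\tag{3.4}$$

We now turn to selection. Each of $\psi_i$ and $\hat\psi_i$ is a multiple of $\bar Y_i$ plus a bounded term, and the multipliers are positive and bounded away from zero. So the two decisions agree unless $|\bar Y_i|\le C$. In that case $|\hat z_i|\le T$ for a suitable constant $T$. By (3.3), a disagreement implies
$$|\psi_i-\theta_0|\le x,\qquad x=C\min\{1,[B](\hat e_i)\}+C\Delta .$$

Condition on the data outside $\pi_i$ and on the contrasts $e$ of $\pi_i$. Then $x$ is fixed and $z$ has a bounded density. Also $\partial_z\psi_i\ge v/K$, by (1.5) and E(3). The conditional expectation of $|\psi_i-\theta_0|I\{|\psi_i-\theta_0|\le x\}$ is therefore at most $Cx^2$. The same change of measure as above gives
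$$Ex^2\le CE\{\|[B]\|^2+\Delta^2\}\le C\varepsilon_{k,n}.$$
In view of (1.2), we have proved the following.

**Theorem 3.1.** *Let $s>0$ and $m\ge2$, and assume E(1). There are $C$ and $k_0$ such that, for $k\ge k_0$ and $0\le n\le k$,*
$$D(d^*)\le C\varepsilon_{k,n}$$
*for all parameters satisfying E(2) and E(3). The bound (3.4) holds for all parameters satisfying E(2).*

## 4. Lower Bounds

Fix $\beta,\sigma,\tau$ and $0<\delta_0\le\frac12$, and assume that the $x_i'\beta$ are bounded. Constants may now depend on these quantities too. For $s\ge0$, let $\mathcal N_s(\delta_0)$ consist of the functions $r$ such that:

- $r\varphi$ is a density with mean 0 and variance 1;
- $r-1$ is smooth and compactly supported;
- $\|r-1\|_\infty\le\delta_0$ and $\|r-1\|_{H^s}\le\delta_0$.

This set lies in $\mathcal R_s(K)$ for a fixed $K$, so Lemma A.2 applies to it.

**Reduction to thresholds.** Put $z_i=(\theta_0-x_i'\beta)/\{v(1-\alpha)\}$, and choose $T$ with $|z_i|\le T-1$ for all $i$. Fix $i$.

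If $\|r-1\|_\infty\le\delta'$, then $\rho_r-1$ and its first two $z$-derivatives are uniformly $O(\delta')$. For small $\delta'$, the slope of $z-S_r(z,e)$ thus lies in $[\frac12,2]$. The Bayes rule is $I\{z\ge t_r(e)\}$, where
$$t_r-S_r(t_r,e)=z_i,\qquad |t_r-z_i|\le C\delta'\le1 .$$
For two such functions $r,r'$, let $B=\rho_r-\rho_{r'}$. Then
$$|S_r(t_r,e)-S_{r'}(t_r,e)|\le2|t_r-t_{r'}|,\qquad \partial_zB=\rho_r(S_r-S_{r'})+S_{r'}B .$$
Evaluate the second relation at $t_r$, and then move from $t_r$ to $z_i$. This gives
$$\|\partial_zB(z_i,\cdot)\|\le C\|t_r-t_{r'}\|+C\delta'\|[B]\|.\tag{4.1}$$

For a function $d(z,e)$ with values in $[0,1]$, let
$$\mathcal L_r(d)=\int|\psi_i-\theta_0|\,\big|d-I\{z\ge t_r\}\big|\,\rho_r\,dP_0 .$$
Between $t_r$ and $t_{r'}$ the two Bayes decisions differ. There the integrands of $\mathcal L_r(d)$ and $\mathcal L_{r'}(d)$ add up to at least $c\min(|z-t_r|,|z-t_{r'}|)$. Hence
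$$\mathcal L_r(d)+\mathcal L_{r'}(d)\ge c\|t_r-t_{r'}\|^2.\tag{4.2}$$

We use Fano's inequality in the following form (see Tsybakov, 2009). If $J\ge16$ laws have pairwise Kullback–Leibler divergences at most $\frac14\log J$, then every test among them has average error probability at least $\frac12$.

Suppose $r_1,\dots,r_J$ give such laws for the data. Suppose also that $\|t_{r_\nu}-t_{r_{\nu'}}\|^2\ge x$ for all $\nu\ne\nu'$ and all $i$. Given the data outside $\pi_i$, any $d_i$ is a function of $(z,e)$, and minimizing $\mathcal L_{r_\nu}(d_i)$ over $\nu$ defines a test. When this test errs, (4.2) shows that the true $\mathcal L_{r_\nu}(d_i)$ is at least $cx/2$. Averaging over $\nu$ and $i$, we obtain
$$\frac1J\sum_{\nu=1}^JD_{r_\nu}(d)\ge cx\qquad\text{for every rule }d.\tag{4.3}$$

**The perturbations.** Define $W\ge0$ by letting $W\varphi$ be the convolution of three uniform densities on $[0,1]$ with a smooth density supported in $[T+1,T+2]$. For positive integers $G$ and $M$, consider
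$$r(u)=1+W(u)\sum_{j=1}^Mb_j\cos N_ju,\qquad N_j=2\pi G(M+j),\quad |b_j|\le1.\tag{4.4}$$
The Fourier transform of $W\varphi$ vanishes to third order at each $\pm N_j$. So $r\varphi$ has integral 1, mean 0 and variance 1.

Let $\vartheta\ge0$ be a smooth function on $\mathbf 1^\perp$, supported in the unit ball, with $\vartheta(0)=1$. Let $\varphi_Q$ be the density of $Q$, and put
$$\Xi(u)=\vartheta(e)\,\varphi_Q(e)\,\partial_zp_\alpha(w\mid z_i).$$
This is a Schwartz function on $\mathbb R^m$, uniformly in $i$. Define
$$\begin{aligned}F_j&=\int\vartheta(e)\cos\{N_j(e_1-e_2)\}\,\partial_z\rho_r(z_i,e)\,dQ\\&=\int\Xi(u)\cos\{N_j(u_1-u_2)\}\prod_{l=1}^mr(u_l)\,du .\end{aligned}$$

Expand the product, and write the cosines as exponentials. Unless the perturbation is taken in exactly the factors $l=1,2$, every resulting term has a frequency of modulus at least $M$ in some coordinate. When it is taken in exactly those two factors, the same is true of six of the eight exponentials. The remaining two give the main term in
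$$F_j=\frac14\sum_{j',j''}I(j-j',j-j'')\,b_{j'}b_{j''}+R_j,\tag{4.5}$$
where
$$I(x,y)=\int\Xi(u)W(u_1)W(u_2)\cos\{2\pi G(xu_1-yu_2)\}\,du .$$
The remainder $R_j$ is a polynomial of degree at most $m$ in $b_1,\dots,b_M$. For every $A$, the sum of the absolute values of its coefficients is $O(M^{-A})$.

On the support of $\vartheta(e)W(u_1)$ we have $w\ge T$, and so $\partial_zp_\alpha(w\mid z_i)>0$. Thus $I_0=I(0,0)\ge c$, uniformly in $i$. By smoothness, $\sum_{(x,y)\in\mathbb Z^2\setminus\{0\}}|I(x,y)|\le CG^{-3}$. Fix $G$ so that this sum is at most $I_0/8$ for all $i$.

**The case $s>0$.** By the theorem of Salem and Zygmund (1954), for $M\ge2$ at least half of the vectors $\nu\in\{-1,1\}^M$ satisfy
$$\sup_x\Big|\sum_j\nu_j\cos(M+j)x\Big|\le C\sqrt{M\log M}.$$
Fix one such vector $\nu^0$. Take a maximal set $\mathcal V$ of such vectors with mutual Hamming distances at least $M/4$. A Hamming ball of radius $M/4$ has at most $2^Me^{-M/8}$ points, so $|\mathcal V|\ge e^{M/8}/2$.

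For $\nu\in\mathcal V$, define $r_\nu$ by (4.4) with
$$b_j=b(\nu_j^0+\delta\nu_j),\qquad b=b_0M^{-s-1/2},\qquad0<\delta\le1 .$$
Then $\|r_\nu-1\|_{H^s}^2\le CM^{2s}\sum_jb_j^2\le Cb_0^2$. Fix $b_0$ so that this is at most $\delta_0^2$. Also $\|r_\nu-1\|_\infty\le\delta'=CM^{-s}\sqrt{\log M}$. Thus $r_\nu\in\mathcal N_s(\delta_0)$ for large $M$.

Let $\nu\ne\nu'$ and $B=\rho_{r_\nu}-\rho_{r_{\nu'}}$. Since $W$ is smooth and compactly supported,
$$|c_{a,N}(r_\nu-r_{\nu'})|\le Cb\delta\sum_j\big(1+\big||N|-N_j\big|\big)^{-s-2}\le Cb\delta M^{-s}(1+|N|)^s .$$
The last step uses $M\le(1+|N|)(1+||N|-N_j|)$. Hence $|r_\nu-r_{\nu'}|_*\le C\delta M^{-2s-1/2}$. By Lemma A.2, (1.4) and (3.2),
$$\|[B]\|^2+\int B^2dP_0\le C\delta^2M^{-4s-1}.\tag{4.6}$$

For a bound in the other direction, put $g_j=\nu_j^0(\nu_j-\nu_j')/2$. When $g_j\ne0$, consider $g_j\{F_j(r_\nu)-F_j(r_{\nu'})\}$. The term $j'=j''=j$ of (4.5) contributes $I_0b^2\delta$. Each product $b_{j'}b_{j''}$ changes by at most $8b^2\delta$, so the other terms of the sum contribute at most $I_0b^2\delta/4$ in modulus. The same bound holds for the contribution of $R_j$ when $M$ is large, uniformly in $\delta$.

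Therefore the function $g(e)=\vartheta(e)\sum_jg_j\cos\{N_j(e_1-e_2)\}$ satisfies
$$\int g\,\partial_zB(z_i,\cdot)\,dQ\ge MI_0b^2\delta/8 .$$
Orthogonality of the cosines on unit intervals gives $\|g\|\le C\sqrt M$. So $\|\partial_zB(z_i,\cdot)\|\ge c\delta M^{-2s-1/2}$. Since $\delta'\to0$ as $M\to\infty$, (4.1) and (4.6) show that
$$\|t_{r_\nu}-t_{r_{\nu'}}\|^2\ge c\delta^2M^{-4s-1}\tag{4.7}$$
for all $M\ge M_*$, where $M_*$ is a constant that we take to be at least 100.

We bound each Kullback–Leibler divergence by the chi-square divergence. By (4.6), one population contributes at most $C\delta^2M^{-4s-1}$. One control observation contributes at most $C\int(r_\nu-r_{\nu'})^2\varphi\le C\delta^2M^{-2s}$. The total is at most
$$C\delta^2M\,(kM^{-4s-2}+nM^{-2s-1}).\tag{4.8}$$

For $0\le n\le k$, the number $\lambda=k/(n+\sqrt k)$ lies in $[\frac12,\sqrt k]$. Choose
$$M=\big\lceil M_*(2\lambda)^{1/(2s+1)}\big\rceil,\qquad\delta=\delta_1\lambda/\sqrt k .$$
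Then (4.8) is at most $2C\delta_1^2M$. This is at most $\frac14\log|\mathcal V|$ for a small constant $\delta_1\le1$. The right side of (4.7) is at least $c\lambda^{1/(2s+1)}/k$. Hence (4.3) holds with $x=c\varepsilon_{k,n}$.

**The case $s=0$.** Take $r_\nu=1+bW\cos N_\nu u$ for $\nu=1,\dots,M$, with a small fixed $b$. These functions lie in $\mathcal N_0(\delta_0)$. For $\nu\ne\nu'$ and large $M$, (4.5) gives
$$F_\nu(r_\nu)-F_\nu(r_{\nu'})\ge I_0b^2/8 .$$
So $\|\partial_zB(z_i,\cdot)\|\ge cb^2$.

An integration by parts in (1.4) shows that the terms of $B$ linear in $b$, and their first two $z$-derivatives, are uniformly $O(1/M)$. Thus $[B]\le Cb^2+C/M$. By (4.1) with $\delta'=Cb$, we have $\|t_{r_\nu}-t_{r_{\nu'}}\|\ge cb^2$ once $b$ is small and $M$ is large.

The divergences are at most $C(k+n)$, whatever the value of $M$. Taking $M$ large enough, we obtain (4.3) with $x=cb^4$. The two cases together give the next theorem.

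**Theorem 4.1.** *Let $m\ge2$, let $\beta,\sigma,\tau$ be fixed and known, let the $x_i'\beta$ be bounded, and let $0<\delta_0\le\frac12$.*

*(a) For each $s>0$ there is $c>0$ such that, for all $k\ge1$ and $0\le n\le k$,*
$$\inf_d\sup_{r\in\mathcal N_s(\delta_0)}D(d)\ge c\,\varepsilon_{k,n}.$$

*(b) There is $c>0$ such that, for all $k\ge1$ and $n\ge0$,*
$$\inf_d\sup_{r\in\mathcal N_0(\delta_0)}D(d)\ge c .$$

These alternatives satisfy Condition E. Indeed, for $r\in\mathcal N_s(\delta_0)$ the posterior density is at most $\{(1+\delta_0)/(1-\delta_0)\}^m$ times a normal density of variance $\alpha\tau^2$. So E(2) and E(3) hold when $\delta_0$ is small and $K$ is large.

The argument also covers estimation. The squared error regret of estimators $\hat\theta_i$ is $k^{-1}\sum_iE(\hat\theta_i-\psi_i)^2$, and
$$(\hat\theta_i-\psi_i)^2=2\int|\psi_i-x|\,\big|I\{\hat\theta_i\ge x\}-I\{\psi_i\ge x\}\big|\,dx .$$
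If $T$ is enlarged, the same family gives (4.3) uniformly for all selection cutoffs in $[\theta_0,\theta_0+1]$. Integrating over the cutoff and combining with Theorem 3.1, we reach the main result.

**Theorem 4.2.** *Let $s>0$ and $m\ge2$, assume E(1), and let $K$ be sufficiently large. There are positive $c,C,k_0$ such that, for $k\ge k_0$ and $0\le n\le k$,*
$$c\,\varepsilon_{k,n}\le\inf_d\sup D(d)\le C\,\varepsilon_{k,n},$$
*where the supremum is over all parameters satisfying E(2) and E(3). The minimax squared error regret has the same order, with or without E(3). For $s=0$, both minimax regrets are bounded away from zero.*

For example, when $s=1$ the order is $k^{-5/6}$ for $n\le\sqrt k$, and $k^{-2/3}n^{-1/3}$ for $\sqrt k\le n\le k$.

## 5. Appendices

We use repeatedly the fact that multiplication by a function with sufficiently many bounded derivatives is a bounded operator on $H^s$.

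**Lemma A.1.** *For $r\in\mathcal R_s(K)$, we have $\sum_jj^{2s}|c_j(r)|^2\le C$.*

*Proof.* The function $g_a=r\sqrt\varphi\,\chi(\cdot-a)$ is $r/(1+u^2)$ times a function whose derivatives of each order are $O(e^{-|a|})$. Hence $\|g_a\|_{H^s}\le Ce^{-|a|}$.

Multiplication by a smooth cutoff equal to one on $[a-1,a+1]$ leaves $g_a$ unchanged. So $|\hat g_a|$ is bounded by its convolution with a fixed rapidly decreasing function. The Cauchy–Schwarz inequality then gives
$$\sum_N(1+|N|)^{2s}|\hat g_a(N)|^2\le C\|g_a\|_{H^s}^2 .$$
Multiply by $(1+a^2)^{2s}$ and sum over $a$. ∎

**Lemma A.2.** *For $r,r'\in\mathcal R_s(K)$ and all $\ell\ge0$,*
$$\|A_\ell[r]-A_\ell[r']\|\le C(1+\ell)^C|r-r'|_* .$$

*Proof.* Let $h=r-r'$, fix an integer $q\ge s+1$, and put $G_1=h\sqrt\varphi\,(1+u^2)^{-q}$. Expanding $h\sqrt\varphi\,\chi(\cdot-a)$ in a Fourier series on $(a-\pi,a+\pi)$, we get
$$G_1(u)=\frac1{2\pi}\sum_{a,N}c_{a,N}(h)\,\zeta_a(u)e^{\mathrm iNu},\qquad\zeta_a(u)=(1+u^2)^{-q}\chi(u-a).$$
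Now $|\hat\zeta_a(\omega)|\le C(1+a^2)^{-q}(1+|\omega|)^{-s-2}$, while $|c_{a,N}(h)|\le C|h|_*(1+a^2)^s(1+|N|)^s$. Summing over $a$ and $N$ gives
$$|\hat G_1(\omega)|\le C|h|_*(1+|\omega|)^s .$$

By telescoping, $A_\ell[r]-A_\ell[r']$ is a sum of $m$ integrals. Each has one factor $h$ and $m-1$ factors $r_j\in\{r,r'\}$. By symmetry, it suffices to treat the integral with $h$ in the first place.

Multiply this integral by $\varphi_Q(e)^{1/2}$, and use $\prod_j\varphi(u_j)=\varphi_Q(e)\varphi(w)$. The result is
$$\int(1+u_1^2)^qG_1(u_1)\prod_{j\ge2}(r_j\sqrt\varphi)(u_j)\,H_\ell(w)\sqrt{\varphi(w)}\,dw .$$
Substitute $u_1=\sqrt m\,w-\sum_{j\ge2}u_j$ in $(1+u_1^2)^q$ and expand. We obtain a fixed finite linear combination of terms
$$\int\prod_{j=1}^mG_j(u_j)\,f(w)\,dw ,$$
where $G_j=u^{a_j}r_j\sqrt\varphi$ for $j\ge2$, $f=w^{a_1}H_\ell\sqrt\varphi$, and all $a_j\le2q$. We have $\|G_j\|_{H^s}\le C$ for $j\ge2$. The recurrences for the Hermite functions give $\|f\|_{H^q}\le C(1+\ell)^{3q/2}$.

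Apply the duality of $H^q$ and $H^{-q}$ in the variable $w$, and then Plancherel's theorem. The squared $L^2(de)$ norm of such a term is at most
$$C\|f\|_{H^q}^2\int_{\mathbb R^m}\Big(1+\Big|\sum_j\omega_j\Big|\Big)^{-2q}\prod_{j=1}^m|\hat G_j(\omega_j)|^2\,d\omega .$$
Insert the bound on $\hat G_1$, and use
$$1+|\omega_1|\le\Big(1+\Big|\sum_j\omega_j\Big|\Big)\prod_{j\ge2}(1+|\omega_j|).$$
The integral over $\omega_1$ converges because $2q-2s\ge2$. What remains is at most $C\|f\|_{H^q}^2|h|_*^2\prod_{j\ge2}\|G_j\|_{H^s}^2$. ∎

We define the Hellinger distance as $\|\sqrt{dP'}-\sqrt{dP}\|_2$. If it is at most $x$ and $|\zeta|\le L$, the triangle and Cauchy–Schwarz inequalities give
$$\begin{gathered}\|\zeta\|_{L^2(P')}\le\|\zeta\|_{L^2(P)}+Lx,\\ \Big|\int\zeta\,d(P'-P)\Big|\le x\big(2\|\zeta\|_{L^2(P)}+Lx\big).\end{gathered}\tag{A.1}$$

**Lemma A.3.** *Under E(1) and E(2), the following hold for large $k$.*

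*(a) $E\Delta^q\le C_qk^{-q/2}$ for every $q\ge1$.*

*(b) $\tilde r\in\mathcal R_s(K')$, where $K'$ depends only on $s$ and $K$.*

*(c) Given the first block, the true law of each remaining $Y_l$, and of each $Y_{0j}$, is within Hellinger distance $C\Delta$ of its law in the working model.*

*(d) $|\psi_i(y)-\tilde\psi_i(y)|\le C\Delta(1+|\bar y|)$.*

*Proof.* By E(1), the normalized Gram matrix of each block has a positive definite limit. The errors have uniformly bounded moments of every order. The Marcinkiewicz–Zygmund inequality therefore gives (a) for $\hat\beta$ and $\hat\sigma$. It gives the same bound for the block average of $(\bar Y_l-x_l'\beta)^2-v^2$, and hence for $\hat\tau$.

Part (b) holds because $t=\hat\sigma/\sigma$ lies in $[K^{-2},K^2]$. Dilation by $t$ and multiplication by $(1+t^2u^2)/(1+u^2)$ are then uniformly bounded on $H^s$. The normalizing constant lies in $[K^{-1},K]$.

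On the original scale, the true and working error laws are $N(0,\sigma^2)$ and $N(0,\hat\sigma^2)$ reweighted by the same function $r(\cdot/\sigma)$. This function lies between $K^{-1}$ and $K$, so the two laws are within Hellinger distance $C\Delta$. The same is true of the two priors. This gives (c).

The true posterior is $N((1-\alpha)\bar y+\alpha x_i'\beta,\alpha\tau^2)$ reweighted by $\prod_jr((y_j-\theta)/\sigma)$. The working posterior has the same weight, with estimates in the normal factor. The derivatives of the reweighted mean with respect to the mean and variance of the normal factor are bounded multiples of posterior covariances. These covariances are bounded because the weight lies in $[K^{-m},K^m]$. This gives (d). ∎

The next lemma adapts the robust selection methods of Birgé (2006) and Baraud, Birgé and Sart (2017). In it, $\|\cdot\|_0$ is the norm of $L^2(P_0)$.

**Lemma A.4.** *Let $P$ have density $\rho\le V$ with respect to $P_0$. Let $X_1,\dots,X_N$ be independent, with laws within Hellinger distance $\Delta'$ of $P$. Let the $g_\gamma$ be countably many elements of a closed subspace of $L^2(P_0)$, let $g$ be the projection of $\rho$ on this subspace, and suppose $\sum_\gamma e^{-\Lambda_\gamma}\le1$. Put*
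$$\mathcal T(\gamma,\gamma')=\frac2N\sum_{l=1}^N\big\langle(g_{\gamma'}-g_\gamma)(X_l)\big\rangle_{16V}+\|g_\gamma\|_0^2-\|g_{\gamma'}\|_0^2+C_0\frac{\Lambda_\gamma-\Lambda_{\gamma'}}N ,$$
*and let $\hat\gamma$ minimize $\sup_{\gamma'}\mathcal T(\gamma,\gamma')$ to within $1/N$. For suitable $C_0$ and $C$ depending only on $V$, and for every $\gamma$,*
$$E\|g_{\hat\gamma}-g\|_0^2\le C\{\|g_\gamma-g\|_0^2+(\Lambda_\gamma+1)/N+\Delta'^2\}.$$

*Proof.* Fix $\gamma$, and write $a_\gamma=\|g_\gamma-g\|_0^2$ and $\xi=g_{\gamma'}-g_\gamma$. Then
$$2\int\xi\,dP+\|g_\gamma\|_0^2-\|g_{\gamma'}\|_0^2=a_\gamma-a_{\gamma'} .$$
Since $\int\xi^2dP\le V\|\xi\|_0^2$, truncation changes $2\int\xi\,dP$ by at most $\|\xi\|_0^2/8$.

By (A.1) and Bernstein's inequality, with probability at least $1-e^{-x-\Lambda_{\gamma'}}$, the first term of $\mathcal T$ exceeds $2\int\langle\xi\rangle_{16V}dP$ by at most
$$\|\xi\|_0^2/8+C_0\{\Delta'^2+(x+\Lambda_{\gamma'})/N\}.$$
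Also $\|\xi\|_0^2\le2(a_\gamma+a_{\gamma'})$. So with probability at least $1-e^{-x}$, simultaneously for all $\gamma'$,
$$\mathcal T(\gamma,\gamma')\le A-\tfrac12a_{\gamma'},\qquad A=\tfrac32a_\gamma+C_0\{\Delta'^2+(x+\Lambda_\gamma)/N\}.$$
On this event, antisymmetry of $\mathcal T$ and the choice of $\hat\gamma$ give
$$\tfrac12a_{\hat\gamma}-A\le\mathcal T(\hat\gamma,\gamma)\le A+1/N .$$
Integrating over $x$ completes the proof. ∎

**Lemma A.5.** *Assume E(1) and E(2), with $s>0$, $n\le k$ and $k$ large. For each $M\ge1$:*

*(a) $\sum_\gamma e^{-\Lambda_\gamma}\le1$.*

*(b) There is a retained sequence $\gamma$, determined by $\tilde r$ and the $\tilde c_j$, with $|r_\gamma-\tilde r|_*\le4\eta M^{-\kappa}$ and $E\Lambda_\gamma\le CM$.*

*(c) $E|r^{(0)}-\tilde r|_*^2\le C\eta^2$.*

*Proof.* The sum in (a) is at most $e^{-2C_1M}\prod_j\{1+C_1\min(1,M^2/j^2)\}\le1$.

Put $y_j=|c_j(\tilde r)-\tilde c_j|/\eta$. If $n\le\sqrt k$, Lemma A.1 gives $\sum_jj^{2s}y_j^2\le C$.

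Suppose $n>\sqrt k$, and condition on the first block. In the working model, an untruncated summand of (2.1) has mean $c_{a,N}(\tilde r)$ and second moment at most $K'$. Truncation changes the mean by at most $K'/\sqrt n$. By (A.1) and Lemma A.3(c), under the true law a summand has bias at most $C(1+n\Delta^2)/\sqrt n$ and second moment at most $C(1+n\Delta^2)$. It is also bounded by $\sqrt n$. Bernstein's inequality, Lemma A.3(a) and $n\le k$ now give
$$Ey_j^q\le C_q\qquad\text{for all }j\text{ and all }q\ge1.\tag{A.2}$$

For (c), note that $|r^{(0)}-\tilde r|_*\le\eta(1+2\sup_jj^{-s}y_j)$. When $n\le\sqrt k$, the supremum is bounded. When $n>\sqrt k$, its $q$th moment is at most $C_q\sum_jj^{-sq}$, which is finite for $q\ge\max(2,3/s)$.

For (b), obtain $\gamma_j$ by rounding the real and imaginary parts of $\{c_j(\tilde r)-\tilde c_j\}/(\eta M^{-\kappa}j^s)$ toward zero. The numerators are bounded in $j$, so $\gamma$ is finitely supported. The function $\tilde r$ satisfies the constraint of Step 3 with $\sqrt2$ in place of 2. Hence $r_\gamma$ exists, and $|r_\gamma-\tilde r|_*\le4\eta M^{-\kappa}$.

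Put $x_j=y_jM^\kappa j^{-s}$. If $\gamma_j\ne0$, then $1\le|\gamma_j|\le x_j$. For any fixed $q\ge1$ and $t>0$, the $j$th summand of $\Lambda_\gamma$ is therefore at most
$$C\{x_j^q(j/M)^t+\log_+(M/j)\}.$$
This follows from $\log x\le x$, on treating $j\ge M$ and $j<M$ separately. The logarithms add up to at most $M$.

If $n\le\sqrt k$, take $q=2$ and $t=4s$. The remaining sum is $M\sum_jj^{2s}y_j^2\le CM$.

If $n>\sqrt k$, take $q=1$, $t=s$ for $j\le M$, and $q=\max(1,3/s)$, $t=1$ for $j>M$. The remaining sum is at most
$$\sum_{j\le M}y_j+\sum_{j>M}y_j^q(M/j)^2 .$$
By (A.2), its expectation is at most $CM$. ∎
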